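# Kernel Interpolation with Shifted Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured kernel interpolation (SKI) on a dense grid is fast for two reasons: the grid kernel matrix is Toeplitz for every stationary kernel, and each input is interpolated from few grid points. Sparse grids reach similar accuracy with far fewer points, but they lose the Toeplitz structure. We ask whether this loss is necessary. It cannot be repaired on the sparse grid itself, where we prove that exact multiplication for an isotropic Matérn kernel takes nearly quadratic time. It can be avoided by moving the points. In every fixed dimension, we construct unions of translates of one lattice that match sparse grids in size, accuracy and number of interpolation weights, up to logarithmic factors. Their kernel matrices admit nearly linear time multiplication for *every* stationary kernel. In the plane, even the logarithmic factors match. Using additive combinatorics, we also prove lower bounds for arbitrary inducing points. They show that the planar construction is optimal in both sparsity and multiplication time, up to doubly logarithmic factors.

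## 1 Introduction

Gaussian process (GP) regression on $n$ inputs requires linear solves with a kernel matrix $K_X\in\mathbb R^{n\times n}$. Iterative solvers reduce these to matrix-vector multiplications (MVMs), each costing $\Theta(n^2)$ if done directly.

**Structured Kernel Interpolation.** SKI [23] replaces $K_X$ by $WK_UW^T$. Here $K_U$ is the kernel matrix of $m$ inducing points, and the rows of $W$ interpolate from these points to the inputs. A dense grid has two useful properties:

1. $K_U$ has Toeplitz structure, and hence a fast MVM, for every stationary kernel.
2. Each row of $W$ has few nonzero entries.

Its weakness is accuracy. For functions of $d$ variables with bounded mixed derivatives of order $r$, the interpolation error decays only as $m^{-r/d}$.

**What Sparse Grids Give Up.** Yadav, Sheldon and Musco [24] place the inducing points on a sparse grid. This keeps the second property and gains a third:

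3. The interpolation error can be made $m^{-r}$ up to logarithmic factors, which is the best possible exponent.

They point out that the first property is lost, and they recover a fast MVM by a recursion that applies to product kernels. It does not cover isotropic Matérn kernels or other non-separable covariances, all of which dense grids handle. This raises a question: *must Toeplitz structure be given up to obtain sparse grid accuracy with a sparse $W$?*

Existing results give each pair of properties, but not all three. A single rank-1 lattice cannot beat the exponent $r/2$ [4]. Several translates of a lattice can reach the optimal exponent for periodic functions [5, 8], but those methods reconstruct Fourier coefficients globally, so $W$ is not sparse.

**Combining All Three Properties.** We show that the answer is no. Our inducing points are polylogarithmically many translates of one lattice, so $K_U$ is a small array of Toeplitz blocks. The difficulty is to find a sparse interpolation rule. Sparse grid rules rely on cancellation between points that share coordinates, and no two points of our lattice share any coordinate. In the plane, we create the cancellation with a staircase of lattice points (Theorem 1). In higher dimensions, we use a recursion on the binary digits of the input (Theorem 2).

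Two lower bounds complete the picture. First, no nearly linear exact MVM exists on sparse grids for general stationary kernels, so the points have to move (Theorem 3). Second, for every choice of points, Toeplitz structure and sparsity of $W$ trade off against each other (Theorem 4). In the plane, we determine this trade-off up to constant factors.

In summary, the three properties are compatible in every fixed dimension. The price is logarithmic, and some logarithmic price is unavoidable.

## 2 Background

**Notation.** We fix integers $d\ge2$ and $r\ge1$. Implied constants may depend on both, and $\log$ has base 2. We write $\operatorname{mvm}(M)$ for the number of arithmetic operations needed to multiply by $M$ after preprocessing. For $f:\mathbb R^d\to\mathbb R$ with continuous mixed derivatives, let

$$\|f\|_r=\max_{\alpha\in\{0,\dots,r\}^d}\ \sup|\partial^\alpha f|.$$

Sums and differences of sets are taken elementwise, and $hU$ is the $h$-fold sum of $U$. The *doubling* of a finite set is $\Delta(U)=|U-U|/|U|$. A stationary kernel matrix on $U$ has at most $\Delta(U)|U|$ distinct entries, so doubling measures how far it is from being Toeplitz. A dense grid has $\Delta\le2^d$.

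### 2.1 SKI and Interpolation Rules

An *interpolation rule* on a finite set $U\subset\mathbb R^d$ assigns weights $\mathbf w_x\in\mathbb R^U$ to each $x\in[0,1]^d$. We allow $U$ to extend beyond the cube. Following [24], the *density* of the rule is the largest number of nonzero entries in any $\mathbf w_x$. Its *error* is

$$\varepsilon=\sup_{x\in[0,1]^d}\ \sup_{\|f\|_r\le1}\Big|f(x)-\sum_{u\in U}\mathbf w_x(u)f(u)\Big|.$$

Let $k(x,y)=\kappa(x-y)$ be a stationary kernel. Interpolating first in $x$ and then in $y$ gives

$$|k(x,y)-\mathbf w_x^TK_U\mathbf w_y|\le(1+\|\mathbf w_x\|_1)\,\varepsilon\,\|\kappa\|_r.\tag{1}$$

By mollification, bounded weak derivatives suffice. For example, the non-product kernel $\kappa(z)=1/(1+\|z\|_1)$ is covered with $r=1$.

### 2.2 Sparse Grids

Let $\Omega_l$ be the set of odd multiples of $2^{-l-1}$ in $[0,1]$. The sparse grid $\mathcal G_{\ell,d}$ is the union of the products $\Omega_{l_1}\times\dots\times\Omega_{l_d}$ with $l_a\ge0$ and $\sum_a l_a\le\ell$. It has $O(2^\ell\ell^{d-1})$ points. Smolyak's construction with local polynomials of degree $r-1$ has density $O(\ell^{d-1})$ and error $O(2^{-r\ell}\ell^{d-1})$ [2, 21]. For stationary product kernels, the MVM algorithm of [24] takes $O(2^\ell\ell^d)$ time.

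### 2.3 Admissible Lattices

We use the lattices of Frolov [9], which are evenly distributed over axis-parallel boxes of every shape. In the plane, one may take a multiple of $\{(i+j\sqrt2,\ i-j\sqrt2):i,j\in\mathbb Z\}$. The following facts are classical, and Appendix A includes a proof.

> **Proposition 1 (Properties of admissible lattices).** There is a lattice $\Gamma\subset\mathbb R^d$ such that, for every real $N\ge2$, the lattice $\Lambda_N=N^{-1/d}\Gamma$ has these properties.
>
> **(P1)** If $y\in\mathbb R^d$ and $\beta_1,\dots,\beta_d>0$ satisfy $\prod_a\beta_a\ge1/N$, then some $\lambda\in\Lambda_N$ has $|y_a-\lambda_a|\le\beta_a$ for all $a$.
>
> **(P2)** An axis-parallel box of volume $V>0$ contains $O(1+NV)$ points of $\Lambda_N$.

## 3 Structured Kernel Interpolation on Shifted Lattices

We say that a rule *uses $S$ shifts of $\Lambda_N$* if there is a set $\mathcal S$ of at most $S$ vectors, independent of $x$, such that every point with nonzero weight lies in $\Lambda_N+\mathcal S$ and within distance $O(1)$ of the unit cube. Section 3.1 shows that few shifts give a fast MVM. Sections 3.2 and 3.3 construct sparse rules that use few shifts. Proofs are in Appendix B.

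### 3.1 Fast Multiplication with the Kernel Matrix

> **Proposition 2.** A rule that uses $S$ shifts of $\Lambda_N$ is supported on a set $U$ with $|U|=O(SN)$ and $\Delta(U)\le2^dS$, such that for every stationary kernel
> $$\operatorname{mvm}(K_U)=O\big(|U|\,(S+\log N)\big).$$
> Preprocessing takes $O(S^2N)$ kernel evaluations and $O(S^2N\log N)$ operations.

The algorithm is the usual circulant embedding, applied to an $S\times S$ array of Toeplitz blocks.

### 3.2 Sparse Interpolation in the Plane

> **Theorem 1.** Let $d=2$, let $B\ge2$ be real, let $L\ge1$ be an integer, and put $N=B^L$. There is a rule that uses $O(LB)$ shifts of $\Lambda_N$, has density at most $(2L-1)r^2$, satisfies $\|\mathbf w_x\|_1=O(L)$, and has error $O(LN^{-r})$.

Take $B=2$ and $L=\ell$. The bounds on size, density and error are then those of $\mathcal G_{\ell,2}$. The MVM takes $O(2^\ell\ell^2)$ time. This is the bound of [24], now without the product assumption.

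For $r=1$, the rule is short enough to state here. By (P1), choose $u^0,\dots,u^L\in\Lambda_N$ with

$$|u^j_1-x_1|\le B^{-j},\qquad |u^j_2-x_2|\le B^{j-L},\tag{2}$$

and use

$$f(x)\approx\sum_{j=1}^{L}f(u^j_1,u^{j-1}_2)-\sum_{j=1}^{L-1}f(u^j).$$

This is the combination formula [11], with nodes that depend on both coordinates of $x$. The points form a staircase whose corners alternate between lattice points and other points. Each step $u^{j-1}-u^j$ is one of only $O(B)$ lattice vectors, so the remaining corners lie in few translates of the lattice.

### 3.3 Sparse Interpolation in Any Dimension

The staircase relies on the box shapes being linearly ordered, which is special to the plane. For general $d$ we use Algorithm 1. Put

$$p=dr,\qquad c=p\ln(8dp)+p+1.$$

> **Theorem 2.** Let $2\le L\le\ell$ be integers, and put $N=2^\ell$ and $B=N^{1/L}$. There is a rule with integer weights that uses $O(L^cB^p)$ shifts of $\Lambda_N$. Its density and $\|\mathbf w_x\|_1$ are $O(L^c)$, and its error is
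> $$O\big(L^c(\ell LB)^pN^{-r}\big).$$

Taking $L=\ell$ gives $B=2$, so every overhead is polylogarithmic. Table 1 compares the resulting bounds.

**Table 1.** Orders of growth for fixed $d$ and $r$. The last column is the worst case over stationary kernels. All entries are upper bounds except the one marked $\Omega$.

| Inducing points | Size | Error | Density | $\operatorname{mvm}(K_U)$ |
|---|---|---|---|---|
| Dense grid | $2^{\ell d}$ | $2^{-r\ell}$ | $1$ | $2^{\ell d}\ell$ |
| Sparse grid | $2^\ell\ell^{d-1}$ | $2^{-r\ell}\ell^{d-1}$ | $\ell^{d-1}$ | $\Omega(4^\ell/\ell)$, by Theorem 3 |
| Theorem 1 ($d=2$) | $2^\ell\ell$ | $2^{-r\ell}\ell$ | $\ell$ | $2^\ell\ell^2$ |
| Theorem 2 (any $d$) | $2^\ell\ell^{c}$ | $2^{-r\ell}\ell^{c+2p}$ | $\ell^{c}$ | $2^\ell\ell^{2c}$ |

The algorithm manipulates symbolic expressions in the digits of $x$. It needs four definitions.

**Forms.** Keep $r\ell$ binary digits of each coordinate of $x$, writing $1$ as $0.11\ldots$, and collect them in $\xi\in\{0,1\}^J$, where $J=p\ell$. A *form* is a linear map $g(\xi)=\sum_j\xi_jg_j$ with coefficients $g_j\in\mathbb R^d$. Its *support* is $\{j:g_j\ne0\}$, and its *size* is $|g|=\sum_j\|g_j\|_\infty$. A *lattice form* has all coefficients in $\Lambda_N$. The truncated input is itself a form, which we denote by $\bar x$.

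Define the shift $(E_gf)(y)=f(y+g(\xi))$ and the difference $\nabla_g=E_g-I$. These operators commute, and

$$\nabla_{g+h}=\nabla_g+E_g\nabla_h.\tag{3}$$

**Blocks.** Halve $\{1,\dots,J\}$ repeatedly and as evenly as possible, allowing empty parts. The parts after $q$ halvings are the *$q$-blocks*. We stop at depth $H=\lceil\log(pL)\rceil$, where each block has at most $\lceil\ell/L\rceil$ elements.

**Scales.** Put $\theta=1/(LB)$, $\rho_0=JN^{-1/d}$ and $\rho_{t+1}=\rho_t^{1-1/p}$. Let $T$ be the least $t$ with $\rho_t\ge\theta$.

**Terms.** A *term* is an operator $\pm E_\lambda E_gD_1\cdots D_p$, where $\lambda$ is a lattice form and $g$ is any form. The factors $D_i$ occupy $p$ *slots*, with $r$ slots assigned to each coordinate axis. Slot $i$ carries a *bound* $\eta_i$ and is in one of two states:

- *Empty:* $D_i=I$ and $\eta_i=1$.
- *Filled:* $D_i=\nabla_{h_i}$, where the form $h_i$ is parallel to the slot's axis and $|h_i|\le\eta_i\le\theta$.

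Each term also has a *type* $(t,q)$, which records its position in the recursion.

> **Algorithm 1: Expanding a term.**
>
> **Input:** a term $\pm E_\lambda E_gD_1\cdots D_p$ of type $(t,q)$.
>
> 1. If $t=T$, discard the term and return.
> 2. Let $\hat\eta_a$ be the largest bound on axis $a$, and put $\beta_a=\rho_t\hat\eta_a/J$. Use (P1) with these tolerances to round each nonzero coefficient of $g$ to $\Lambda_N$. This gives $g=\gamma+\tau$ with $\gamma$ a lattice form.
> 3. Cut $\tau$ by axis and by $q$-block into nonzero pieces $\tau^1,\dots,\tau^e$. Replace $\lambda$ by $\lambda+\gamma$, and substitute
> $$E_\tau=I+\sum_{i=1}^eE_{\tau^1+\dots+\tau^{i-1}}\nabla_{\tau^i}.$$
> 4. For each $i$, put $\nabla_{\tau^i}$ into a slot of largest bound on its axis, and multiply that bound by $\rho_t$. If this displaces a factor $\nabla_h$, expand it as $E_h-I$ and absorb $E_h$ into the non-lattice shift. Recurse on the one or two resulting terms, with type $(t+1,q)$.
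> 5. The summand $I$ leaves the *anchored operator* $\pm E_\lambda D_1\cdots D_p$. If $q=H$, output it. Otherwise, split each $h_i$ between the two halves of its $q$-block, apply (3), and multiply out, keeping all bounds. Recurse on the resulting terms, with type $(t,q+1)$.

We start from $E_{\bar x}$, with $\lambda=0$, all slots empty, and type $(0,0)$. The rule applies the sum of the output operators to $f$ and evaluates at the origin. The expansion does not depend on $x$, so it is computed once. Each row of $W$ then takes $O(\ell L^c)$ operations.

Two observations explain why this works. First, moving a term onto the lattice leaves corrections that contain a much finer difference. Each round of corrections closes a fixed fraction of the remaining gap to the target accuracy, measured on a logarithmic scale.

Second, because all displacements are linear in the digits, we can halve the number of digits on which each difference depends. An anchored operator whose differences depend on few digits needs few shifts. Both kinds of progress have constant branching, and neither undoes the other. The recursion therefore has depth $O(\log L)$ and size polynomial in $L$.

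> **Corollary 1.** Given $n$ inputs in $[0,1]^d$ and $0<\epsilon<1/4$, there are $U$ and $W$ with the following property. For every stationary kernel with $\|\kappa\|_r\le1$, all entries of $K_X-WK_UW^T$ have absolute value at most $\epsilon$, and
> $$\operatorname{mvm}(WK_UW^T)\le(n+\epsilon^{-1/r})\log^{O(1)}(1/\epsilon).$$
> For any fixed $\zeta>0$, one can instead obtain bounded density and time $O_\zeta(n+\epsilon^{-1/r-\zeta})$.

The corresponding grid costs from Table 1 are $\epsilon^{-d/r}$ for dense grids and $\epsilon^{-2/r}$ for sparse grids, up to logarithmic factors.

## 4 Lower Bounds

The proofs for this section are in Appendix C.

**The cost of exact multiplication.** We count operations $+,-,\times,\div$ in straight-line programs. A program may use arbitrary complex constants that depend on the kernel and on $U$, so preprocessing is free.

> **Theorem 3.**
>
> (a) For the Matérn kernel $\kappa(z)=\exp(-\|z\|_2)$, and for the analytic kernel $\kappa(z)=\exp\big(-\sqrt{1+\|z\|_2^2}\big)$, exact multiplication by $K_{\mathcal G_{\ell,d}}$ requires $\Omega(4^\ell/\ell)$ operations.
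>
> (b) For every finite $U$, there is a smooth stationary kernel for which exact multiplication by $K_U$ requires at least $\Delta(U)|U|/4$ operations.

The bound in (a) is quadratic in the grid size, up to logarithmic factors. Part (b) shows that any inducing set with a fast exact MVM for all stationary kernels must have small doubling.

**Doubling versus density.** The next result assumes nothing about the geometry of the points or the size of the weights. Write $\Delta^*=C\Delta\log^C(2\Delta)$, where $C$ is a sufficiently large absolute constant.

> **Theorem 4.** Suppose $|U|\le m$ and $\Delta(U)\le\Delta$. For any integer $s\ge1$, every rule on $U$ with density at most $s$ has error satisfying both
> $$\varepsilon=\Omega\Big(\big(ms^4\min\{\Delta^{2s},(2s)^{\Delta^*}\}\big)^{-r/2}\Big)\tag{4}$$
> and
> $$\varepsilon\ge2^{-O(s\Delta^*)}\,m^{-r/d}.\tag{5}$$

By (5), bounded doubling and bounded density together force the dense grid exponent $r/d$. Inequality (4) says how large both must be to pass the exponent $r/2$.

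> **Corollary 2.** Fix $\alpha\in(r/2,r)$, and consider rules with at most $m$ points and error at most $m^{-\alpha}$, as $m\to\infty$. Constants may depend on $\alpha$.
>
> (a) If the doubling is polylogarithmic, then the density is $\Omega(\log m/\log\log m)$. If the doubling is bounded, then the density is $m^{\Omega(1)}$.
>
> (b) If the density is polylogarithmic, then $\Delta(U)\ge\log m/(\log\log m)^{O(1)}$. Hence some stationary kernel has $\operatorname{mvm}(K_U)\ge|U|\log m/(\log\log m)^{O(1)}$.
>
> (c) For $d=2$ and $\log^2m\le\Delta\le m$, the least density attainable with doubling at most $\Delta$ is $\Theta(\log m/\log\Delta)$.

With $B=2$, the planar construction has density $O(\log m)$, doubling $O(\log m)$ and MVM time $O(m\log m)$. Among schemes with polylogarithmic density and doubling, all three are optimal up to powers of $\log\log m$.

## 5 Related Works

SKI has been extended to higher dimensions through product structure [10], the permutohedral lattice [16], and sparse grids [24]. Moreno, Xiao and Mei [19] analyze its error on dense grids, using the argument behind (1).

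Fast exact multiplication on sparse or incomplete grids works one coordinate at a time [14]. It covers product kernels [24] and, more recently, additive kernels [13]. Theorem 3 shows that no such method extends to all stationary kernels. It does not restrict approximate multiplication, such as the matrix compression of [12]. If only approximate products with $K_X$ are wanted, another route is to expand a periodized kernel on a hyperbolic cross and apply a nonequispaced Fourier transform [7]. That route does not produce a set of inducing points with a structured kernel matrix.

The closest work is on lattice sampling of periodic functions. Byrenheid, Kämmerer, Ullrich and Volkmer [4] prove that one rank-1 lattice loses half of the optimal exponent. We borrow their use of sums of univariate functions as test functions. Theorem 4 replaces the lattice hypothesis by bounds on doubling and density.

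The single-lattice barrier can be passed by using several different lattices [15], or by subsampling a much larger one [1]. Cai, Dick and Goda [5] pass it with $O(\log^{2d-1}N)$ shifts of one lattice, and Du and Dick [8] give a deterministic multiple-shift method. The use of shifts to restore accuracy is therefore theirs. The new point in Theorems 1 and 2 is that the shifts can be chosen so that each evaluation reads only polylogarithmically many samples, with no periodicity assumption. Käßemodel, Neumayer and Ullrich [17] obtain optimal explicit sampling schemes by adding digital nets to sparse grids. Those point sets contain a sparse grid, so they inherit its large difference set.

Our lower bounds use the transcendence degree method [3], the Plünnecke–Ruzsa inequality [22], Chang's covering argument [6], and Sanders' form of the Bogolyubov–Ruzsa lemma [20].

## 6 Discussion

Sparse grid accuracy, sparse interpolation weights and Toeplitz structure can be had together. The restriction to separable kernels in sparse grid SKI comes from the placement of the points, and a different placement removes it.

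**Limitations and future work.** Our results are asymptotic for fixed $d$ and $r$, and we report no experiments. The planar rule is simple. In general, however, the exponent $c=O(dr\log(dr))$ is much larger than the sparse grid exponent $d-1$, and we do not expect Algorithm 1 to be competitive at practical sizes. We do not know whether the exponent $d-1$ is attainable for $d\ge3$. The weights are not continuous in $x$, although $WK_UW^T$ is always positive semidefinite. Finally, Theorem 4 concerns the error over a smoothness class, and a particular kernel may be easier to approximate.

# Supplementary Appendices

## A Background – Omitted details

**Proof of Proposition 1.** Embed the ring of integers of a totally real number field of degree $d$ in $\mathbb R^d$ by its $d$ real embeddings. The image is a lattice $\Gamma_0$. Every nonzero $\gamma\in\Gamma_0$ has $|\prod_a\gamma_a|\ge1$, because this product is a nonzero integer.

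Let $A$ be a positive diagonal matrix of determinant 1. The lattice $A\Gamma_0$ satisfies the same inequality, so its successive minima in the maximum norm are all at least 1. By Minkowski's second theorem, their product is at most $\det\Gamma_0$. Hence $A\Gamma_0$ contains $d$ independent vectors of norm at most $\det\Gamma_0$. Rounding coordinates with respect to these vectors shows that every point is within $R=d\det\Gamma_0$ of $A\Gamma_0$. Put $\Gamma=\Gamma_0/R$.

For (P1), we may assume that $\prod_a\beta_a=1/N$. Take $A=\operatorname{diag}(N^{-1/d}/\beta_a)$. Then $\operatorname{diag}(1/\beta_a)\Lambda_N=A\Gamma$ has covering radius at most 1, as required.

For (P2), a box of volume less than $R^{-d}/N$ contains at most one point of $\Lambda_N$. A box of volume $V$ can be sliced into $O(1+NV)$ such boxes. ∎

## B Structured Kernel Interpolation on Shifted Lattices – Omitted details

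### B.1 Fast Multiplication

**Proof of Proposition 2.** Scale a fixed basis of $\Gamma$ to a basis $b_1,\dots,b_d$ of $\Lambda_N$. Reduce the shifts into its fundamental cell and delete repetitions. This leaves a set $\mathcal S$ of $S'\le S$ shifts, which we may assume is nonempty. Let

$$P=\Big\{\sum_a z_ab_a:z_a\in\mathbb Z,\ |z_a|\le M\Big\},\qquad U=P+\mathcal S.$$

For a suitable integer $M=\Theta(N^{1/d})$, the set $U$ contains every point that the rule uses. The translates are disjoint, so $|U|=S'|P|=\Theta(S'N)$. Also $|U-U|\le S'^2\,2^d|P|$, which gives the bound on doubling.

The block of $K_U$ indexed by $\sigma,\sigma'\in\mathcal S$ has entries $\kappa\big(\sum_a(z_a-z_a')b_a+\sigma-\sigma'\big)$, so it is $d$-level Toeplitz. Embed each block in a $d$-level circulant matrix whose side is the least power of two exceeding $4M$. One Fourier transform diagonalizes all of these circulants, and we precompute their $S'^2$ spectra. An MVM then consists of $S'$ forward transforms, one $S'\times S'$ matrix-vector product at each of $O(N)$ frequencies, and $S'$ inverse transforms. ∎

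### B.2 Sparse Interpolation in the Plane

**Proof of Theorem 1.** For a finite linear combination $\mu$ of point evaluations on $\mathbb R$, let $\|\mu\|_*$ be its norm dual to $\max_{i\le r}\sup|g^{(i)}|$. Then

$$|(\mu\otimes\nu)f|\le\|\mu\|_*\|\nu\|_*\|f\|_r.\tag{6}$$

To see this, apply $\mu$ to $g(y)=\nu(f(y,\cdot))$, whose derivatives of order at most $r$ are bounded by $\|\nu\|_*\|f\|_r$.

Choose $u^0,\dots,u^L$ as in (2), and define two families of functionals:

- For $1\le j\le L$, let $\mu_j$ evaluate at $x_1$ the Lagrange interpolant with nodes $u^j_1+iB^{-j}$, $0\le i<r$. Put $\mu_0=0$.
- For $0\le j<L$, let $\nu_j$ evaluate at $x_2$ the Lagrange interpolant with nodes $u^j_2+iB^{j-L}$, $0\le i<r$.

In each case, the evaluation point is within $r$ node spacings of every node. The weights are therefore $O(1)$. Writing $\delta_y$ for evaluation at $y$, the Lagrange remainder formula gives

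$$\|\delta_{x_1}-\mu_j\|_*=O(B^{-rj}),\qquad\|\delta_{x_2}-\nu_j\|_*=O(B^{r(j-L)}).$$

The first bound holds trivially for $j=0$ as well. Define the rule by

$$R_x=\sum_{j=1}^L(\mu_j-\mu_{j-1})\otimes\nu_{j-1}=\sum_{j=1}^L\mu_j\otimes\nu_{j-1}-\sum_{j=1}^{L-1}\mu_j\otimes\nu_j.$$

The bounds on density and on $\|\mathbf w_x\|_1$ follow from the second expression.

*Error.* We have

$$\delta_x-R_x=(\delta_{x_1}-\mu_L)\otimes\delta_{x_2}+\sum_{j=1}^L(\mu_j-\mu_{j-1})\otimes(\delta_{x_2}-\nu_{j-1}).$$

The first part contributes $O(N^{-r})$. By (6), the $j$th summand contributes $O(B^{-r(j-1)}B^{r(j-1-L)})=O(N^{-r})$.

*Shifts.* The nodes of $\mu_j\otimes\nu_j$ are $u^j+(iB^{-j},i'B^{j-L})$, which need $r^2$ shifts. The nodes of $\mu_j\otimes\nu_{j-1}$ are

$$u^j+(0,v_2)+(iB^{-j},i'B^{j-1-L}),\qquad v=u^{j-1}-u^j.$$

By (2), the lattice vector $v$ satisfies $|v_1|\le2B^{1-j}$ and $|v_2|\le2B^{j-L}$. This box does not depend on $x$ and has area $16B/N$. By (P2), $v$ takes $O(B)$ values. Summing over $j$ gives $O(LB)$ shifts. Every node is within $r$ of $x$ in the maximum norm. ∎

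### B.3 Sparse Interpolation in Any Dimension

Since $\rho_t=(\rho_t/\rho_{t+1})^p$, the product of the scales telescopes:

$$\Pi_t:=\rho_0\cdots\rho_{t-1}=(\rho_0/\rho_t)^p=(J/\rho_t)^pN^{-r}.\tag{7}$$

Also, $\rho_0\ge1/N$ implies $\rho_t\ge N^{-\exp(-t/p)}$. For $t\ge p\ln L$ this is at least $1/B\ge\theta$. Therefore

$$T\le\lceil p\ln L\rceil.\tag{8}$$

> **Claim 1.** Algorithm 1 is well defined, and every term of type $(t,q)$ that it creates satisfies the following.
>
> (I1) $\prod_i\eta_i=\Pi_t$.
>
> (I2) Each $h_i$ is supported in one $q$-block. The supports of $g$ and all the $h_i$ together meet at most $2p$ of the $q$-blocks.
>
> (I3) $|\lambda+g-\bar x|\le(p+1)(t+q)\theta$.
>
> Each call creates at most $4dp$ terms of type $(t+1,q)$ and at most $2^p$ terms of type $(t,q+1)$.

*Proof.* The initial term satisfies (I1)–(I3). Consider a term that satisfies them and has $t<T$, so that $\rho_t<\theta$.

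*Steps 2 and 3.* Each axis has $r$ slots, so (I1) and (7) give

$$\prod_a\hat\eta_a\ge\Pi_t^{1/r}=(J/\rho_t)^d/N.$$

Thus $\prod_a\beta_a\ge1/N$, and (P1) applies. The support of $\tau$ is contained in that of $g$, so (I2) gives $e\le2dp$. A piece parallel to axis $a$ has size at most $J\beta_a=\rho_t\hat\eta_a$. Any sum of distinct pieces has size at most $J\max_a\beta_a\le\rho_t<\theta$.

*Step 4.* The new bound $\rho_t\hat\eta_a$ is at most $\theta$ and at least the size of the inserted piece, so the slot is valid. The product of the bounds is multiplied by $\rho_t$, which proves (I1).

The new non-lattice shift is $\tau^1+\dots+\tau^{i-1}$, possibly plus the displaced form $h$. No new block is involved, and $\tau^i$ is supported in one block. This proves (I2).

The total shift $\lambda+g$ changes by $-(\tau^i+\dots+\tau^e)$, possibly plus $h$. This change has size at most $2\theta$, which proves (I3). At most $2e\le4dp$ terms are created.

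*Step 5.* Write $h_i=h_i'+h_i''$ for the split of each filled slot. Both parts are parallel to the slot's axis and have size at most $\eta_i$. By (3), the slot's operator is $\nabla_{h_i'}+E_{h_i'}\nabla_{h_i''}$. Multiplying out gives at most $2^p$ terms with unchanged bounds, so (I1) holds.

The new non-lattice shift is a sum of some of the $h_i'$. All supports therefore lie in the halves of at most $p$ of the $q$-blocks, which proves (I2) at depth $q+1$. The total shift changes by $-\tau$ plus at most $p$ of the $h_i'$, which proves (I3). ∎

**Proof of Theorem 2.** Every substitution in the algorithm is an operator identity for each $\xi$. Hence $E_{\bar x}$ equals the sum of the output operators and the discarded terms.

*Size of the recursion.* By Claim 1, the number of terms of type $(t,q)$ is at most

$$\binom{t+q}{q}(4dp)^t2^{pq}\le(8dp)^t2^{(p+1)q}.$$

Sum over $t\le T$ and $q\le H$. By (8) and $2^H\le2pL$, the total number of terms is

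$$Z\le4(8dp)^T2^{(p+1)H}=O(L^c).$$

Each term produces at most one output operator.

*Error.* Let $\|f\|_r\le1$. Truncating $x$ changes $f(x)$ by at most $dN^{-r}$. A discarded term contains at most $r$ differences along each axis. Write each difference as an integral of a partial derivative. The term's value on $f$ is then at most the product of the sizes $|h_i|$ over its filled slots, in absolute value. By (I1) and (7), this is at most

$$\Pi_T=(J/\rho_T)^pN^{-r}\le(p\ell LB)^pN^{-r}.$$

At most $Z$ terms are discarded, which gives the stated error.

*Density.* An output operator expands into at most $2^p$ evaluations with weights $\pm1$, at the points

$$\lambda(\xi)+\sum_{i\in F}h_i(\xi),\tag{9}$$

where $F$ ranges over subsets of the filled slots. Thus the weights are integers, and the density and $\|\mathbf w_x\|_1$ are at most $2^pZ$.

*Shifts.* In (9), $\lambda(\xi)$ lies in $\Lambda_N$. Each $h_i$ is a fixed form supported in one $H$-block, so $h_i(\xi)$ takes at most $2^{\lceil\ell/L\rceil}\le2B$ values as $x$ varies. Therefore $2^pZ(2B)^p=O(L^cB^p)$ shifts suffice. Finally, (I3) and $|\tau|\le\theta$ place every point (9) within $(p+1)(T+H+1)\theta=O(1)$ of $\bar x(\xi)$. ∎

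**Proof of Corollary 1.** Take $L=\ell$. By (1), Theorem 2 and Proposition 2, the entrywise error is $O(\ell^{2c+2p}2^{-r\ell})$, and the MVM time is $O(n\ell^c+2^\ell\ell^{2c})$. The error is at most $\epsilon$ for some $\ell$ with $2^\ell\le\epsilon^{-1/r}\log^{O(1)}(1/\epsilon)$.

For fixed $L$, the entrywise error is $O_L(\ell^p2^{-(r-p/L)\ell})$, and the time is $O_L(n+\ell\,2^{(1+2p/L)\ell})$. Choose $L>d$ so large that $(1+2p/L)/(r-p/L)<1/r+\zeta$. Then take the least $\ell\ge L$ for which the error bound is at most $\epsilon$. ∎

## C Lower Bounds – Omitted details

### C.1 The Cost of Exact Multiplication

We use three classical facts.

- *Landau's theorem* [18]: $\Theta(X/\sqrt{\log X})$ of the positive integers below $X$ are sums of two squares.
- Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$.
- *The Lindemann–Weierstrass theorem:* if algebraic numbers are linearly independent over $\mathbb Q$, then their exponentials are algebraically independent.

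**Proof of Theorem 3.** A program with $t$ operations uses at most $2t$ constants. Its outputs are rational functions over the field that these constants generate, so this field contains every matrix entry. Thus a matrix with $j$ algebraically independent entries needs at least $j/2$ operations.

(a) For integers $0\le a,b<2^\ell$, the sparse grid contains the points

$$\Big(\tfrac12+\tfrac{a}{2^{\ell+1}},\tfrac12,\dots,\tfrac12\Big)\quad\text{and}\quad\Big(\tfrac12,\tfrac12+\tfrac{b}{2^{\ell+1}},\tfrac12,\dots,\tfrac12\Big).$$

Their kernel entry is $\exp(-\sqrt\nu/2^{\ell+1})$. Here $\nu=a^2+b^2$ for the first kernel, and $\nu=4^{\ell+1}+a^2+b^2$ for the second. By Landau's theorem, pairs with $0<a^2+b^2<4^\ell$ give $\Omega(4^\ell/\sqrt\ell)$ distinct values of $\nu$, all at most $X=5\cdot4^\ell$.

Let $Q$ be the set of squarefree parts of these values. The number of values is at most

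$$\sum_{q\in Q}\sqrt{X/q}\le2\sqrt{X|Q|}.$$

It follows that $|Q|=\Omega(4^\ell/\ell)$. Choose one value of $\nu$ for each element of $Q$. By the second and third facts, the corresponding entries are algebraically independent.

(b) Let $Y$ contain one element from each pair $\{z,-z\}\subseteq U-U$. The functions $\omega\mapsto\cos(\omega^Tz)$, for $z\in Y$, are linearly independent. We can therefore choose $|Y|$ frequencies $\omega_j$ such that the matrix $[\cos(\omega_j^Tz)]$ is invertible.

For positive $a_j$, the function $\kappa(z)=\sum_ja_j\cos(\omega_j^Tz)$ is a smooth stationary kernel. As the $a_j$ vary, its values on $Y$ fill an open subset of $\mathbb R^Y$. Such a set contains a point with algebraically independent coordinates. That kernel needs at least $|Y|/2\ge|U-U|/4$ operations. ∎

### C.2 Doubling versus Density

We first show that an accurate sparse rule forces the iterated sums of $U$ to be large.

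> **Claim 2.** Take $(e,M)=(2,1)$ or $(e,M)=(d,d^s)$, and put $h=sM$. Every rule on $U$ with density at most $s$ has error
> $$\varepsilon=\Omega\Big(M^{-1}(s^2M)^{-r}\big(M\,|hU-hU|\big)^{-r/e}\Big).$$

*Proof.* Put

$$\delta=(8s^2M)^{-1}\big(M|hU-hU|\big)^{-1/e}\le1.$$

For an input $x$, let $V$ be the support of $\mathbf w_x$. On each axis $a\le e$, sort the $a$th coordinates of the points in $V\cup\{x\}$. Cut them into clusters at the gaps larger than $\delta$. Each cluster has diameter at most $s\delta$.

Form a $0/1$ matrix $[A\ b]$ with one row for each cluster on each of these axes. It has one column of $A$ for each point of $V$, and the column $b$ for $x$. An entry is 1 when the point's coordinate lies in the cluster, so each column has exactly $e$ ones.

Every minor of $[A\ b]$ has absolute value at most $M$. For $e=2$, this holds because the incidence matrix of a bipartite multigraph is totally unimodular. For $e=d$, Hadamard's inequality gives the bound $d^{(s+1)/2}\le d^s$.

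*Some $x$ has $b$ outside the column space of $A$.* Suppose that $b$ is in the column space. Apply Cramer's rule to a largest nonsingular submatrix of $A$. This gives an integer $1\le Q\le M$ and an integer vector $z$ with

$$Az=Qb,\qquad\|z\|_\infty\le M.$$

Adding the rows of one axis gives $\sum_uz_u=Q$. Adding the rows of axis $a$, each weighted by a representative of its cluster, gives

$$\Big|Qx_a-\sum_uz_uu_a\Big|\le(M+sM)s\delta\le2s^2M\delta\qquad(a\le e).$$

Fix $u^*\in U$, independently of $x$. The vector $v=\sum_uz_uu-Qu^*$ lies in $hU-hU$, because its coefficients sum to zero and the positive ones sum to at most $sM$. In the first $e$ coordinates, $x$ is within $2s^2M\delta$ of $u^*+v/Q$.

There are at most $M|hU-hU|$ pairs $(Q,v)$. The inputs $x$ of this kind are therefore contained in a subset of the cube of volume at most

$$M|hU-hU|\,(4s^2M\delta)^e=2^{-e}<1.$$

*Such an $x$ has large error.* Fix $x$ with $b$ outside the column space. Take a column basis of $A$, append $b$, and choose rows that give a nonsingular square matrix. Its cofactors along the last column, extended by zero, form a vector $y$ with

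$$y^TA=0,\qquad|y^Tb|\ge1,\qquad\|y\|_\infty\le M.$$

For each $a\le e$, define a smooth univariate function $f_a$ that equals the corresponding entry of $y$ on the convex hull of each cluster. Between clusters, use a fixed smooth step rescaled to width $\delta$, and keep $f_a$ constant elsewhere.

The function $f(u)=\sum_{a\le e}f_a(u_a)$ vanishes on $V$. It also satisfies $|f(x)|\ge1$ and $\|f\|_r=O(M\delta^{-r})$. Hence $\varepsilon=\Omega(\delta^r/M)$. ∎

To bound $|hU-hU|$ from above, we use two published results. Both apply to any finite $U\subset\mathbb R^d$ with $|U-U|\le\Delta|U|$.

- *Plünnecke–Ruzsa* [22]: $|iU-jU|\le\Delta^{i+j}|U|$ for all integers $i,j\ge0$.
- *Sanders* [20, Theorem 1.1]: $2U-2U$ contains a generalized arithmetic progression $P$ of rank at most $\omega$ and size at least $2^{-\omega}|U|$. Here $\omega=C_0\log^{C_0}(2\Delta)$ for an absolute constant $C_0$.

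> **Claim 3.** For every integer $h\ge1$, we have $|hU-hU|\le\min\{\Delta^{2h},(2h)^{\Delta^*}\}\,|U|$.

*Proof.* The first bound is Plünnecke–Ruzsa. The second is a standard consequence of Chang's covering argument [6], which we include.

Put $P_0=P$. Given $P_t$, choose a maximal set $R_t\subseteq U$ subject to two conditions: $|R_t|\le\lceil2\Delta\rceil$, and the translates $P_t+u$ for $u\in R_t$ are disjoint. If $|R_t|=\lceil2\Delta\rceil$, put $P_{t+1}=P_t+R_t$. Otherwise stop.

Since $P_t\subseteq(t+2)U-2U$, we have

$$(2\Delta)^t2^{-\omega}|U|\le|P_t|\le\Delta^{t+4}|U|.$$

The process therefore stops at some $t\le\omega+4\log\Delta$. Maximality then gives $U\subseteq R_t+P_t-P_t$, so

$$hU-hU\subseteq(2hP-2hP)+(hR_t-hR_t)+\sum_{i<t}(2hR_i-2hR_i).$$

The first set is covered by at most $(4h)^\omega$ translates of $P$, and $|P|\le\Delta^4|U|$. Each of the other $t+1$ sets has at most $(4h+1)^{\lceil2\Delta\rceil}$ elements. Multiplying these bounds proves the claim. ∎

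**Proof of Theorem 4.** Substitute Claim 3 into Claim 2. The choice $(e,M)=(2,1)$ has $h=s$ and gives (4). The choice $(e,M)=(d,d^s)$ has $M\le h=2^{O(s)}$ and gives (5). ∎

**Proof of Corollary 2.** Inequality (4) and $\varepsilon\le m^{-\alpha}$ imply

$$s^4\min\{\Delta^{2s},(2s)^{\Delta^*}\}=\Omega(m^{2\alpha/r-1}).$$

Since $\alpha>r/2$, taking logarithms gives

$$s\log(2\Delta)=\Omega(\log m),\qquad\Delta^*\log(2s)=\Omega(\log m).$$

These two inequalities and Theorem 3(b) prove (a), (b), and the lower bound in (c).

For the upper bound in (c), fix $\alpha'\in(\alpha,r)$ and $0<\zeta<1-\alpha'/r$. First suppose that $\Delta\le m^\zeta$. Apply Theorem 1 with $B=\Delta^{1/4}$ and the least $L$ such that $B^L\ge m^{\alpha'/r}$. Then $L=O(\log m/\log\Delta)$, and $L=O(\Delta^{1/2})$ because $\Delta\ge\log^2m$. For large $m$, Theorem 1 and Proposition 2 give:

- doubling $O(LB)=O(\Delta^{3/4})\le\Delta$;
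- size $O(LB^2m^{\alpha'/r})=O(\Delta m^{\alpha'/r})\le m$;
- error $O(Lm^{-\alpha'})\le m^{-\alpha}$;
- density $O(L)=O(\log m/\log\Delta)$.

If $m^\zeta<\Delta\le m$, use the construction for doubling $m^\zeta$, which has density $O(1)$. ∎
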